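# Information Bottleneck Beyond Gaussian Variables: Optimal Representations Are Generically Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

For jointly Gaussian variables, the information bottleneck (IB) is solved by a continuous representation whose dimension grows with the tradeoff parameter $\beta$. Chechik, Globerson, Tishby and Weiss, who found this solution, expected similar dimension transitions for other distributions. We show that on bounded domains such transitions are exceptional. For any bounded range of $\beta$, there is an open and dense set of positive joint densities of two continuous vectors whose optimal representation is unique and takes finitely many values, at every $\beta$ in the range. The set is open in the uniform norm, so no smoothness is involved, and it is dense in every $C^r$ topology. Finiteness and uniqueness also hold when the linear Gaussian channel is kept and a bounded source is slightly reweighted at random. In that case they hold almost surely, for all $\beta$ and all regression matrices at once. For bounded scalar sources and channels with a strictly monotone likelihood ratio, finiteness holds without exception.

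**Keywords:** Information Bottleneck, Dimensionality Reduction, Clustering, Phase Transitions, Genericity

## 1. Introduction

A compressed description of continuous data can be a point in a space of lower dimension, or the label of a cluster. The choice between the two is usually made in advance. The information bottleneck (Tishby et al., 1999) leaves it to the data. Given a source $X$ and a relevance variable $Y$, one solves

$$\min_{p(t|x)}\ \mathcal L\equiv I(X;T)-\beta I(T;Y) \tag{1}$$

over all Markov chains $Y-X-T$, with no restriction on the space in which $T$ lives.

Chechik et al. (2005) solved (1) for Gaussian vectors. The optimal $T$ is a noisy projection onto canonical correlation directions, and it gains a dimension each time $\beta$ crosses the inverse of a squared canonical correlation. They singled out this cascade as the most interesting feature of the solution, and stated their belief that it occurs for more general distributions. If it were typical, IB would assign to continuous data an intrinsic dimension at each level of compression.

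We prove that for typical distributions on bounded domains this dimension is zero at every level. Although $X$ and $Y$ are continuous, and the possible predictions $p(y|t)$ form an infinite dimensional set, the exact optimum is a soft partition into finitely many clusters.

The proof has three parts. First, the self-consistent equations of IB are analytic in the unknown even when the distribution is rough, so an infinite family of optimal clusters must contain an analytic curve. Second, for a class of channels that includes the Gaussian ones, the clusters along such a curve are linearly independent in a strong quantitative sense. Third, under a random reweighting of the source, many independent optimal clusters are so unlikely that all values of $\beta$ can be excluded together.

Section 2 defines the problem and Section 3 states the results. They are derived in Section 4, with the longer estimates in the appendices. Section 5 treats the information curve, and Section 6 discusses earlier work.

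## 2. Continuous Information Bottleneck

Let $\mathcal X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. The *source* is the law $\mu$ of $X$ on $\mathcal X$. The *channel* is a density $p(y|x)$ that is positive, continuous in $x$, and satisfies

$$\int \sup_{x\in\mathcal X}p(y|x)\,\Big(1+\sup_{x\in\mathcal X}|\log p(y|x)|\Big)\,dy<\infty. \tag{2}$$

We call the channel *entire* if each $p(y|\cdot)$ extends holomorphically to $\mathbb C^d$, and (2) remains true when its first factor is replaced by the supremum of $|p(y|\cdot)|$ over any bounded subset of $\mathbb C^d$. The main example is the channel of Gaussian IB, which after whitening is $Y=AX+\xi$ with $\xi\sim N(0,I)$.

The *output* of a law $\nu$ on $\mathcal X$ is $q(y)=\int p(y|x)\,\nu(dx)$. We call outputs *decoders* and denote their set by $\mathcal Q$. Write

$$Kf(x)=\int p(y|x)f(y)\,dy,\qquad \ell_q=K\log q .$$

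If $\ell_q-\ell_{q'}$ equals a constant $c$, then $D_{KL}[q\|q']=c=-D_{KL}[q'\|q]$. Hence

$$q\ne q'\ \Longrightarrow\ \ell_q-\ell_{q'}\text{ is not constant on }\mathcal X. \tag{3}$$

We metrize $\mathcal Q$ by $\|\ell_q-\ell_{q'}\|_\infty$. By (2) and dominated convergence it is a continuous image of the set of laws on $\mathcal X$, so it is compact. By the Arzelà–Ascoli theorem, $K:L^\infty\to C(\mathcal X)$ is a compact operator.

Replacing a representation $T$ by its decoder $p(\cdot|T)$ preserves $I(T;Y)$ and cannot increase $I(X;T)$. An optimal $T$ is therefore independent of $X$ given its decoder. We discard this irrelevant randomness and identify $T$ with its decoder. The words *finite* and *unique* refer to this $\mathcal Q$-valued variable. We take $\beta\ge1$, since a constant $T$ is optimal for smaller $\beta$.

## 3. The Optimal Representation

The main result describes the solution of (1) for a typical joint density.

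**Theorem 3.1** *Let $\mathcal X,\mathcal Y$ be convex bodies of any dimensions, and let $1<B<\infty$. There is a set $\mathcal G_B$ of positive continuous probability densities on $\mathcal X\times\mathcal Y$ with the following properties.*

1. *$\mathcal G_B$ is open in the uniform norm. For every $0\le r\le\infty$, its $C^r$ members are dense among the positive $C^r$ densities in the $C^r$ topology.*
2. *For every $p\in\mathcal G_B$ and every $\beta\in[1,B]$, the optimal representation is unique and takes finitely many values. The number of values is bounded uniformly in $\beta\in[1,B]$ and locally uniformly in $p$.*

Intersecting over integers $B$ gives a residual set of densities with no dimension transition at any $\beta$.

Theorem 3.1 perturbs the source and the channel together. The next result keeps the channel. Let $\mu_0$ be a law on $\mathcal X$ that dominates a positive multiple of Lebesgue measure there. Let $\phi_1=1,\phi_2,\dots$ be its orthonormal polynomials, ordered by degree. Define a random source by

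$$\mu\propto f\mu_0,\qquad f=1+\sum_{j\ge1}\zeta_j\phi_j,\qquad \zeta_j\sim\mathrm{Unif}[-a_j,a_j],\quad a_j=\varepsilon\,e^{-j^{1/(2d)}}, \tag{4}$$

with independent $\zeta_j$.

Let $\Pi_D$ denote the polynomials of degree at most $D$. Markov's inequality on convex bodies (Wilhelmsen, 1974) states that $\|\nabla r\|_\infty\le CD^2\|r\|_\infty$ for $r\in\Pi_D$. Thus $|r|\ge\|r\|_\infty/2$ on a set of volume at least $cD^{-2d}$, and

$$\|r\|_\infty\le CD^d\|r\|_{L^2(\mu_0)}\qquad(r\in\Pi_D,\ D\ge1). \tag{5}$$

Since $\deg\phi_j\asymp j^{1/d}$ for $j\geq 2$, we get $\|\phi_j\|_\infty\le Cj$, and every derivative of $\phi_j$ grows polynomially in $j$. So $f$ is smooth, and $f\to1$ in $C^\infty$ as $\varepsilon\to0$. We fix any $\varepsilon>0$ with $\sum_ja_j\|\phi_j\|_\infty\le1/4$.

**Theorem 3.2** *Fix an entire channel. With probability one, the source (4) has a unique and finite optimal representation for every $\beta\ge1$. For the channels $Y=AX+\xi$, this holds with probability one for all matrices $A$ simultaneously.*

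For example, let $\mu_0$ be a Gaussian conditioned on a large ball. The resulting joint distribution has exactly the channel of Gaussian IB, and can be made arbitrarily close to the Gaussian one in relative entropy. None of the dimension transitions survives.

In one dimension no perturbation is needed.

**Theorem 3.3** *Let $d=1$, let $Y$ be real, and suppose that*

$$\Delta(x,x';y,y')\equiv p(y|x)\,p(y'|x')-p(y'|x)\,p(y|x')>0\qquad(x<x',\ y<y').$$

*Then for every source on the interval $\mathcal X$ and every $\beta\ge1$, every optimal representation is finite.*

This covers every bounded scalar source observed in Gaussian noise. Section 5 shows that exceptional sources do exist when $d\ge2$.

## 4. Deriving the Optimal Representation

We begin with the familiar description of IB as a mixture problem. For $q\in\mathcal Q$ and a law $P$ on $\mathcal Q$, put

$$e_q=\exp(\beta\ell_q),\qquad Z_P=\int e_q\,P(dq).$$

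By compactness, $\int\log Z_P\,d\mu$ has a maximizer. By strict concavity, all maximizers give the same measure $m=\mu/Z_P$. Differentiating in the direction of a point mass gives

$$\int e_q\,dm\le1\qquad(q\in\mathcal Q). \tag{6}$$

The *contact set* $S$ is the compact set of $q$ at which equality holds. The left side of (6) has $P$-average one, so every maximizer is concentrated on $S$. For $q\in S$, let $\nu_q$ be the law $e_qm$. We write $\mathbb E_q$ for expectation when $X\sim\nu_q$ and $Y$ is drawn from the channel.

**Lemma 4.1** *For $q\in S$, the output of $\nu_q$ is $q$, and every law $\nu'$ with output $q'$ satisfies*

$$\beta D_{KL}[q'\|q]\le D_{KL}[\nu'\|\nu_q]. \tag{7}$$

*The optimal encoders are exactly $P^x(dq)=e_q(x)P(dq)/Z_P(x)$, where $P$ is a maximizer.*

**Proof:** By (6) and the Gibbs variational inequality,

$$0\ge\log\int e^{\beta(\ell_{q'}-\ell_q)}d\nu_q\ge\beta D_{KL}[q'\|q]-D_{KL}[\nu'\|\nu_q].$$

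This is (7). Taking $\nu'=\nu_q$ shows that the output of $\nu_q$ is $q$.

Any representation $T$ has $h(Y|T)=-\mathbb E\,\ell_T(X)$, where $h$ is differential entropy. If $P$ is its marginal law, it follows that

$$\mathcal L+\beta h(Y)=\mathbb E\,D_{KL}\big[P_{T|X}\,\|\,P^X\big]-\int\log Z_P\,d\mu. \tag{8}$$

For a maximizer $P$, the encoder $P^x$ has marginal $P$ and posteriors $\nu_q$. Its decoder at $q$ is therefore $q$, and it minimizes both terms of (8). Every optimal representation must then minimize both terms. □

It thus suffices to show that $S$ is finite. If in addition $\mu$ has full support and the functions $e_q$, $q\in S$, are linearly independent, then $Z_P$ determines $P$ and the optimum is unique.

For $q\in S$, define

$$R_qv=K\,\mathbb E_q[v(X)|Y],\qquad V_q=\{v\in C(\mathcal X):\ v=\beta(R_qv-\mathbb E_qv)\}.$$

Elements of $V_q$ have mean zero under $\nu_q$. They are the nonlinear canonical variates of $X$ within the cluster $q$ whose squared correlation is exactly $1/\beta$. In the Gaussian solution, the active eigenvectors play this role.

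**Lemma 4.2** *The space $V_q$ is finite dimensional. Near $\beta\ell_q$, the set $\{\beta\ell_{q'}:q'\in S\}$ is the zero set of finitely many real analytic functions on an analytic submanifold of $C(\mathcal X)$ with tangent space $V_q$.*

**Proof:** For $u\in C(\mathcal X)$, let $q[u]$ be the output of the law proportional to $e^um$, and put $\Gamma(u)=\beta\ell_{q[u]}$. By Lemma 4.1 and the definition of $S$, the set in question is

$$\Big\{u:\ u=\Gamma(u),\ \int e^u\,dm=1\Big\}. \tag{9}$$

At $u=\beta\ell_q$ we have

$$\Gamma(u+v)-\Gamma(u)=\beta K\log\mathbb E_q[e^v|Y]-\beta\log\mathbb E_qe^v. \tag{10}$$

For complex $v$ with $\|v\|_\infty<1/2$, both expectations are within $e^{1/2}-1<1$ of one. So (10) is holomorphic in $v$.

Its derivative at zero is the compact operator $\beta(R_q-\mathbb E_q)$. Hence $I-D\Gamma(u)$ is Fredholm of index zero, with kernel $V_q$. Let $\pi$ be a bounded projection onto its range. By the analytic implicit function theorem, the equation $\pi(u'-\Gamma(u'))=0$ defines the submanifold. Only finitely many scalar equations of (9) remain. □

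In particular, optimal representations always have finite dimension, and $q$ is isolated in $S$ if $V_q=\{0\}$.

### 4.1 Scalar sources

We prove Theorem 3.3. Suppose $S$ is infinite. Its accumulation points form a nonempty compact set $S'$. Choose $q\in S'$ that maximizes the posterior mean $\mathbb E_qX$. By Lemma 4.2 there is a nonzero $v\in V_q$. It is also nonzero in $L^2(\nu_q)$, because $v=\beta R_qv$.

The operator $R_q$ is self-adjoint and positive semidefinite on $L^2(\nu_q)$, and it fixes constants. Expanding (7) to second order around $\nu_q$ shows that its norm on mean zero functions is at most $1/\beta$. Consequently $R_q\otimes R_q$ has norm at most $1/\beta$ on antisymmetric functions of $(x,x')$. The function $v(x')-v(x)$ is an eigenfunction with eigenvalue $1/\beta$.

Identify antisymmetric functions with functions on $\{x<x'\}$. The operator then has the strictly positive kernel

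$$\iint_{y<y'}\frac{\Delta(x,x';y,y')\,\Delta(\tilde x,\tilde x';y,y')}{q(y)\,q(y')}\,dy\,dy'.$$

If the norm of a positive semidefinite operator with a strictly positive kernel is an eigenvalue, it is simple, and its eigenfunction has a strict sign almost everywhere (Reed and Simon, 1978, Theorem XIII.43). Therefore $\dim V_q=1$, and

$$\mathbb E_q[Xv(X)]=\iint_{x<x'}(x'-x)\big(v(x')-v(x)\big)\,d\nu_q\,d\nu_q\ne0. \tag{11}$$

The submanifold of Lemma 4.2 is thus a curve with tangent $v$. The analytic functions that define $S$ have zeros accumulating at $q$, so they vanish along this curve near $q$. All those points belong to $S'$. By (11), the posterior mean has nonzero derivative along the curve, which contradicts the choice of $q$. □

### 4.2 The high-dimensional case

When $d\ge2$, a curve of optimal clusters can close up, and the preceding argument fails. We compare two estimates instead.

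**Lemma 4.3** *Let $g(t,x)$ be holomorphic on $\{|t|<3\}\times\mathbb C$, with $\partial_t\partial_xg\not\equiv0$. For every $\alpha>0$ there are infinitely many $N$ for which some $t_i,x_j\in[-1,1]$ satisfy*

$$\Big|\det\big(e^{g(t_i,x_j)}\big)_{i,j\le N}\Big|\ge\exp(-N^{2+\alpha}).$$

The proof is in Appendix A.

**Lemma 4.4** *Fix an entire channel and $B>1$, and put $\alpha=1/(4d)$. For the source (4), let $\mathcal E_N$ be the event that, for some $\beta\in[1,B]$, there are $q_1,\dots,q_N\in S$ and $x_1,\dots,x_N\in\mathcal X$ with*

$$\big|\det\big(e_{q_i}(x_j)\big)\big|\ge\exp(-N^{2+\alpha}).$$

*For some $c>0$ and all large $N$, the outer probability of $\mathcal E_N$ is at most $\exp(-cN^{1+1/d})$. The same holds if the event allows any channel $Y=AX+\xi$ with $A$ of a fixed size and $\|A\|\le B$.*

The proof is in Appendices B and C.

**Proof of Theorem 3.2:** By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_N$ occur. This holds simultaneously for all integers $B$ and, in the Gaussian case, all sizes of $A$. Fix such an outcome, and suppose that $S$ is infinite for some $\beta$ and one of the channels considered. Let $q$ be an accumulation point.

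By the curve selection lemma (Łojasiewicz, 1965), a non-isolated point of a real analytic set lies on a nonconstant analytic arc in that set. Lemma 4.2 therefore gives a nonconstant arc $q_t\in S$ with $q_0=q$, such that $v_t=\beta(\ell_{q_t}-\ell_q)$ is analytic in $t$. After rescaling $t$, it extends holomorphically to $|t|<3$ with $\|v_t\|_\infty<1/2$. Since the channel is entire,

$$g(t,x)=\beta\int p(y|x)\Big(\log q(y)+\log\mathbb E_q[e^{v_t}|Y=y]\Big)dy$$

is holomorphic on $\{|t|<3\}\times\mathbb C^d$. It equals $\beta\ell_{q_t}(x)$ for real $t$.

By (3), some $v_t$ takes different values at two points of $\mathcal X$. Restrict $x$ to the complex line through them, parametrized so that the segment between them is $[-1,1]$. Then $\partial_t\partial_xg\not\equiv0$, and Lemma 4.3 shows that infinitely many $\mathcal E_N$ occur. This contradiction proves that $S$ is finite.

For uniqueness we use the theorem of Borel (1897): exponentials of entire functions whose pairwise differences are nonconstant are linearly independent. By (3), it applies to the functions $e_q$, $q\in S$, on a generic complex line. A linear relation on $\mathcal X$ would extend to $\mathbb C^d$, so there is none. □

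### 4.3 General joint densities

Define $\mathcal G_B$ as the set of positive continuous densities on $\mathcal X\times\mathcal Y$ such that, for every $\beta\in[1,B]$,

$$V_q=\{0\}\text{ for all }q\in S,\qquad\text{and the functions }e_q,\ q\in S,\text{ are linearly independent.} \tag{12}$$

By Lemma 4.2, $S$ is then discrete and hence finite, and the optimum is unique. To prove Theorem 3.1 it remains to show openness, the local bound on $|S|$, and density.

*Openness and the local bound.* Let $p_n\to p\in\mathcal G_B$ uniformly and $\beta_n\to\beta$ in $[1,B]$. It suffices to show that along a subsequence (12) holds for $(p_n,\beta_n)$, with $|S_n|\le|S|$.

Index the decoders by their input laws $\nu$. The functions $e_q$ of the $n$th problem then converge to those of the limit problem, uniformly in $\nu$ and $x$. Along a subsequence, optimal mixing laws converge weakly to an optimal one, so $dm_n/dm\to1$ uniformly. Every limit point of the sets (9) for $(p_n,\beta_n)$ therefore lies in the set (9) for $(p,\beta)$. By compactness, the former sets eventually lie in any given neighborhood of the latter.

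The maps $\Gamma_n$ and their derivatives converge uniformly near each of the finitely many points $\beta\ell_q$, $q\in S$. At these points $I-D\Gamma$ is invertible. So for large $n$, the map $I-\Gamma_n$ is injective, with invertible derivative, on a fixed ball around each of them. Each ball thus contains at most one point of $S_n$, and that point has $V_q=\{0\}$. Linear independence is also preserved under small perturbations.

*Density.* Given a positive $C^r$ density, approximate its channel in $C^r$ by a positive polynomial

$$p(y|x)=\sum_{|\gamma|\le D}x^\gamma b_\gamma(y). \tag{13}$$

Subtracting a small polynomial in $x$ restores normalization. We can also make the $b_\gamma$ linearly independent, by adding to them small polynomials of distinct high degrees and zero integral. This channel is entire. Let $\mu_0$ be the original marginal of $X$.

**Lemma 4.5** *For a channel (13) with linearly independent $b_\gamma$, the source (4) almost surely satisfies $V_q=\{0\}$ for all $\beta\ge1$ and all $q\in S$.*

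The proof is in Appendix D. Linear independence was shown in Section 4.2, so the reweighted joint density almost surely belongs to $\mathcal G_B$. Since $\varepsilon$ can be arbitrarily small, Theorem 3.1 follows. □

## 5. The Information Curve

The information curve is the supremum of $I(T;Y)$ under a bound on $I(X;T)$. It is concave, with slope at most one. Suppose the optimum is unique and finite for every $\beta\ge1$, as in Theorem 3.2 or on $\bigcap_B\mathcal G_B$.

A point of the curve with supporting slope $1/\beta$ is approached by a minimizing sequence for (1). By (8), the marginal laws of that sequence converge to the unique maximizer $P$, and the divergence term tends to zero. By Pinsker's inequality, $\mathbb E\,\ell_T(X)$ converges to its value at the optimum, and so do both informations. Hence *every point at which the curve has positive slope is attained by finitely many clusters, and the curve contains no straight segment of positive slope*.

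For $d\ge2$, genericity cannot be dropped. Let $X$ be uniform on a centered ball and let $Y=X+\xi$. Suppose a maximizer $P$ is finitely supported. Its rotations are maximizers with the same $Z_P$, so they equal $P$ by Borel's theorem. The rotation group is connected, so it fixes each atom. The encoder then depends only on $|X|$, and

$$I(T;Y)\le I(|X|;Y)<I(X;Y).$$

But comparison with fine quantizers shows that the optimal $I(T;Y)$ tends to $I(X;Y)$ as $\beta\to\infty$. So for large $\beta$ no optimal representation is finite, and $S$ has positive dimension. This is a non-Gaussian dimension transition of the kind Chechik et al. expected. By Theorem 3.2, an arbitrarily small smooth reweighting removes it.

## 6. Relation To Other Works

### 6.1 Cardinality and phase transitions in IB

For a finite source alphabet, finiteness of $T$ follows from convexity (Witsenhausen and Wyner, 1975; see Benger et al., 2023, for tightness of the bound). Hirche and Winter (2020) bound the alphabet needed to *approximate* the information curve when $Y$ is finite. These results do not give exact finiteness for continuous variables.

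The view of IB as a rate distortion problem over decoders, used in Lemma 4.1, is standard (see, e.g., Agmon, 2023). Wu and Fischer (2020) connect IB transitions with maximal correlation given the representation. The space $V_q$ expresses the same connection, and Lemma 4.2 turns it into a bound on dimension.

### 6.2 Rate distortion theory

The closest precedents are the theorems of Fix (1978) and Rose (1994), by which a bounded scalar source has a finite optimal reproduction alphabet under squared error. Zou et al. (2026) extend this to scalar Bregman losses with analytic generators, and analyze when the first transition is a splitting. Their cubic test is the scalar counterpart of the third order condition in Appendix D.

These finiteness proofs rely on the isolation of the zeros of an analytic function of one variable. Here the reproduction letter is a density, and the contact set can contain curves. Smoothness also plays a different role. A nonsmooth distortion such as absolute error can have optimal reproductions with a continuous part (Tan and Yao, 1975), whereas Theorems 3.1 and 3.3 assume no differentiability.

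### 6.3 Nonparametric mixture likelihood

Condition (6) is the optimality condition for nonparametric maximum likelihood (Lindsay, 1983), with $\mu$ in place of the sample. Polyanskiy and Wu (2020) proved sparsity of that estimator in one dimension. Multivariate Gaussian mixtures were recently treated by Wang (2026), Han et al. (2026) and Jiang (2026). The idea that a small random reweighting forces sparsity appears in Jiang's work. Those results concern finite samples and a fixed finite dimensional family of components. Our problem has a continuous source, an infinite dimensional family, and a continuum of values of $\beta$.

Several of our tools are classical. The compound operator in Section 4.1 is from Gantmacher and Krein (2002). The choice of radius in Appendix A is Borel's growth argument. The smoothing in Appendix B is the one behind the entropic barrier (Bubeck and Eldan, 2015).

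## 7. Discussion

For a generic distribution on a bounded domain, the clustering formulation of IB loses nothing: with enough clusters it attains the unrestricted optimum exactly. By (12), the eigenvalue condition that produces the Gaussian transitions is then never met by an optimal cluster.

The results concern exact optima and bounded sources. They give no effective bound on the number of clusters, and they leave room for a large finite solution that resembles a continuous one at coarse resolution. They also do not classify the exceptions. Both the Gaussian solution and the example of Section 5 have optimal posteriors related by a continuous symmetry, translation in one case and rotation in the other. For an unbounded scalar source in Gaussian noise, we do not know whether a continuous optimum forces the source to have a Gaussian component.

## Appendix A. Determinants along an analytic arc

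We prove Lemma 4.3 by finding a large determinant at complex points and moving it to real points. Subtracting $g(t,0)+g(0,x)-g(0,0)$ changes the determinant at points of $[-1,1]$ by a factor $e^{O(N)}$. So assume $g(t,0)=g(0,x)=0$.

Fix $\kappa\in(0,1/2)$ with $(1+\kappa)/(1-2\kappa)<1+\alpha/2$. For large $R$, put

$$F(t,z)=g(t,Rz),\qquad M(r)=\max_{|t|,|z|\le r}|F_{tz}|.$$

Then $M(1)\ge cR$. Constants below do not depend on $R$.

*Choice of radius.* Start at $r_0=1$, and set $r_{i+1}=r_i+M(r_i)^{-\kappa}$ until $M(r_{i+1})\le2M(r_i)$. Up to and including that step, the increments sum to at most $M(1)^{-\kappa}/(1-2^{-\kappa})\le1$. Since $M(2)<\infty$, the process stops. We obtain $r$, $M=M(r)\ge cR$ and $\rho=M^{-\kappa}$ with $1\le r<r+\rho\le2$. On the bidisc of radius $r+\rho$ we have $|F_{tz}|\le2M$ and $|F|\le8M$.

*A large complex determinant.* Let $(t^*,z^*)$ attain $M(r)$. For a suitable $\omega$ with $|\omega|=1$,

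$$F(t^*+a,z^*+\omega b)=F(t^*+a,z^*)+F(t^*,z^*+\omega b)-F(t^*,z^*)+M\big(ab+G(a,b)\big).$$

Here $G$ vanishes on both axes, $G_{ab}(0,0)=0$, and $|G_{ab}|\le3$ for $|a|,|b|\le\rho$. The Schwarz and Cauchy estimates give $|G_{ab}|,|G_{aa}|\le1/4$ for $|a|,|b|\le\rho/16$.

Let $a_1,\dots,a_N$ be the points of the lattice $C_0M^{-1/2}(\mathbb Z+i\mathbb Z)$ in the disc $|a|\le\rho/32$, where $C_0$ is a large absolute constant. Then $N\asymp M^{1-2\kappa}$. By the contraction principle, there is $b_j$ with $|b_j|\le\rho/16$ and $b_j+G_a(a_j,b_j)=\bar a_j$. The real function

$$\chi_j(a)=\operatorname{Re}\big(ab_j+G(a,b_j)\big)-|a|^2/2$$

has a critical point at $a_j$, and its Hessian is at most $-\frac34I$. Hence $\chi_j(a_i)\le\chi_j(a_j)-\frac38|a_i-a_j|^2$.

In the matrix with entries $\exp\big(M(a_ib_j+G(a_i,b_j))\big)$, divide row $i$ by $e^{M|a_i|^2/2}$ and column $j$ by $e^{M\chi_j(a_j)}$. The diagonal entries now have modulus one. For large $C_0$, the other moduli in each column sum to at most $1/2$. The determinant therefore has modulus at least $2^{-N}$. All the row and column factors removed are $e^{O(M)}$.

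Let $\Phi=\det(e^{F(t_i,z_j)})$, a holomorphic function of $2N$ variables, and let $\mathcal M(s)$ be its maximum modulus on the polydisc of radius $s$. We have shown

$$\mathcal M(r+\rho/2)\ge e^{-CMN},\qquad \mathcal M(r+\rho)\le N!\,e^{8MN}\le e^{CMN}.$$

*Moving to real points.* By the three circles theorem, applied on complex lines through the origin, $\log\mathcal M(s)$ is convex in $\log s$. Hence

$$\log\mathcal M\big(1/(3R)\big)\ge-CMN\rho^{-1}\log R. \tag{14}$$

Let $u+iv$ attain this maximum, with $u,v\in\mathbb R^{2N}$. The function $\lambda\mapsto\Phi(u+\lambda v)$ is bounded by $e^{CMN}$ on $|\lambda|\le2$. Apply the two constants theorem on the upper half of this disc, at the point $\lambda=i$. It gives a real $\lambda\in[-2,2]$ at which $\log|\Phi|$ satisfies the lower bound (14), with a larger $C$.

The coordinates of $u+\lambda v$ lie in $[-1/R,1/R]$. The corresponding $t_i$ and $x_j=Rz_j$ therefore lie in $[-1,1]$. Finally,

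$$MN\rho^{-1}\log R\le CNM^{1+\kappa}\log M\le N^{2+\alpha/2}$$

for large $R$, and $N\to\infty$ with $R$. □

## Appendix B. Many near contacts are improbable

This appendix is finite dimensional. Give $\mathbb R^n$, $n\ge2$, the inner product $\langle u,v\rangle=\frac1n\sum_au_av_a$ and its norm $\|\cdot\|$. Gradients refer to this inner product. Products, quotients and logarithms of vectors are coordinatewise.

Let $\mathcal C\subset[1/L,L]^n$ be compact and convex. Let $\psi_1,\dots,\psi_n$ be a basis whose Gram matrix has spectrum in $[1/2,2]$, and put $\omega_j=\max_{z\in\mathcal C}|\langle\psi_j,\log z\rangle|$. Let $w=w_0+\sum_j\zeta_j\psi_j$, where $\zeta$ is uniform on the box $Q=\prod_j[-b_j,b_j]$. Assume $w\in[1/2,2]^n$ throughout the box.

Given $k,N\ge1$ and $s,\delta>0$, call $w$ *flat* if there are $z_0,\dots,z_N\in\mathcal C$ such that:

1. $\langle w/z_0,\,z-z_0\rangle\le\delta^3$ for all $z\in\mathcal C$.
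2. $\langle w/z_0,\,z_i-z_0\rangle\ge-\delta^3$ for $1\le i\le N$.
3. $\|\sum_{i\ge1}c_iz_i\|\ge s|c|$ for all $c$ in some $(k+1)$-dimensional subspace of $\mathbb R^N$, where $|c|$ is the Euclidean norm.

**Lemma B.1** *Put $\tau=N(n+2)^2\delta/s^2$. There is a constant $C_L$, depending only on $L$, such that if $\delta\le1/C_L$ and $\tau\le\min_jb_j/(C_Ln)$, then*

$$\Pr(w\text{ is flat})\le C_L^k\sum_{|I|=k}\ \prod_{j\in I}\frac{\omega_j}{b_j}.$$

**Proof:** We move the flat set, without decreasing its volume, to a set on which a monotone map with small range has $k$ large derivatives.

*Smoothing.* Let $h_\eta(m)=\eta\log\int_{\mathcal C}e^{\langle m,z\rangle/\eta}dz$, with volume taken in the affine hull of $\mathcal C$. Under the corresponding tilted law of $z$, the gradient $\nabla h_\eta$ is the mean $\bar z\in\mathcal C$, and $\eta\langle v,\nabla^2h_\eta\,v\rangle$ is the variance of $\langle v,z\rangle$.

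For $z'\in\mathcal C$ and smooth $F\ge0$, the vector field $(z-z')F(z)e^{\langle m,z\rangle/\eta}$ has nonnegative outward flux from $\mathcal C$. The divergence theorem gives

$$\mathbb E\big[nF+\langle z-z',\nabla F\rangle+F\langle m,z-z'\rangle/\eta\big]\ge0.$$

Taking $F=1$ yields

$$\langle m,z'-\bar z\rangle\le n\eta. \tag{15}$$

Suppose next that $\langle m,z-z'\rangle\le\eta$ for all $z\in\mathcal C$. Take $F=(\langle v,z-\bar z\rangle+\sigma)^2$, where $\sigma^2$ is the variance of $\langle v,z\rangle$. This gives $\langle v,z'-\bar z\rangle\le(n+2)\sigma$, which also holds trivially if $\sigma=0$. Using both $v$ and $-v$,

$$\langle v,z'-\bar z\rangle^2\le(n+2)^2\eta\,\langle v,\nabla^2h_\eta(m)\,v\rangle. \tag{16}$$

*Two changes of variable.* Put $\varphi_0=h_{\delta^3/n}$, $\varphi_1=\varphi_0+\tau h_\delta$, and $W_i(m)=m\nabla\varphi_i(m)$. The equation $W_i(m)=w$ says that $m$ minimizes $\varphi_i(m)-\langle w,\log m\rangle$, which is strictly convex and coercive on the positive orthant. Also,

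$$\det DW_i=\prod_am_a\cdot\det\big(\operatorname{diag}(\nabla\varphi_i/m)+\nabla^2\varphi_i\big)>0.$$

So each $W_i$ is a diffeomorphism of the orthant, and $\det DW_1\ge\det DW_0$. Let $\Sigma$ be the preimage under $W_0$ of the flat points of the box. Then

$$\operatorname{vol}W_0(\Sigma)\le\operatorname{vol}W_1(\Sigma). \tag{17}$$

On $\Sigma$ we have $m\in[1/(2L),2L]^n$ and $\|W_1-W_0\|\le2L^2\tau$. By the assumption on $\tau$, the $\zeta$-coordinates of $W_1(\Sigma)$ lie in $Q^+=(1+1/n)Q$. This larger box still corresponds to positive $w$.

*Curvature on $\Sigma$.* Let $m\in\Sigma$, $w=W_0(m)$ and $\hat z=\nabla\varphi_0(m)=w/m$. Add condition 1 at $z=\hat z$ to (15) for $\varphi_0$ at $z'=z_0$. The result is

$$\big\langle w,\ (\hat z-z_0)^2/(\hat zz_0)\big\rangle\le2\delta^3.$$

Thus $\|m-w/z_0\|=O_L(\delta^{3/2})$. Conditions 1 and 2 now give $\langle m,z-z_i\rangle\le\delta$ for all $z\in\mathcal C$. By (16) with $\eta=\delta$,

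$$\sum_{i=1}^N\langle v,z_i-\bar z\rangle^2\le s^2\langle v,\tau\nabla^2h_\delta(m)\,v\rangle.$$

Restricting condition 3 to $\sum c_i=0$ shows that $c\mapsto\sum c_i(z_i-\bar z)$ has $k$ singular values at least $s$. Hence $\nabla^2\varphi_1(m)$ has $k$ eigenvalues at least one.

*Volume.* Define $\Lambda(w)=\log z$, where $m=W_1^{-1}(w)$ and $z=\nabla\varphi_1(m)$. Treating vectors as diagonal matrices, differentiation of $w=mz$ gives

$$D\Lambda=w^{-1/2}H(I+H)^{-1}w^{-1/2},\qquad H=(m/z)^{1/2}\,\nabla^2\varphi_1\,(m/z)^{1/2}.$$

The map $\Theta(\zeta)=(\langle\psi_j,\Lambda(w)\rangle)_{j\le n}$ therefore has a symmetric positive semidefinite Jacobian $\mathsf A$. At points of $W_1(\Sigma)$, this Jacobian has $k$ eigenvalues at least $c_L>0$, so $\sum_{|I|=k}\det\mathsf A_{II}\ge c_L^k$.

Fix $I$ and the coordinates outside $I$. The map $\zeta_I\mapsto\Theta_I$ is injective on the set where $\det\mathsf A_{II}>0$. Indeed, if it agreed at two points, $\mathsf A_{II}$ would be singular along the whole segment between them. Since $z\in(1+\tau)\mathcal C$, each $\Theta_j$ ranges over an interval of length at most $2\omega_j$. A change of variables gives

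$$\int_{Q^+}\det\mathsf A_{II}\,d\zeta\le\prod_{j\in I}2\omega_j\prod_{j\notin I}2(1+1/n)b_j\le e\operatorname{vol}(Q)\prod_{j\in I}\frac{\omega_j}{b_j}.$$

Sum over $I$ and use (17). □

## Appendix C. Reduction to finite dimension

We prove Lemma 4.4. Constants may depend on everything except $N$, which is large. Put

$$k=\lfloor N/2\rfloor-1,\quad s=e^{-3N^{1+\alpha}},\quad\delta=e^{-N^{1+2\alpha}},\quad D=\lceil N^{1+3\alpha}\rceil,\quad J=\dim\Pi_D,\quad n=J^9.$$

*Polynomial approximation.* The functions $Z_P$, for all $P$ and all $\beta\in[1,B]$, are uniformly bounded on bounded subsets of $\mathbb C^d$, and uniformly bounded below on $\mathcal X$. Their real parts are thus bounded below on a fixed complex neighborhood of $\mathcal X$. There the functions $Z_P$, $\log Z_P$ and $Z_{P'}/Z_P$ are holomorphic and uniformly bounded. By the Bernstein–Walsh theorem (Siciak, 1962), each is within $Ce^{-cl}$ of $\Pi_l$ uniformly on $\mathcal X$, for every $l$.

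*Quadrature.* Sample $n$ nodes independently from $\mu_0$, and identify functions with their vectors of values at the nodes. Since $\|\phi_j\|_\infty\le Cj$, the Gram matrix $(\langle\phi_i,\phi_j\rangle)_{i,j\le J}$ has expected squared Frobenius distance at most $CJ^4/n$ from the identity. Fix nodes for which the distance is at most $J^{-2}$.

Let $\psi_1,\dots,\psi_J\in\Pi_D$ be dual to $\phi_1,\dots,\phi_J$ for $\langle\cdot,\cdot\rangle$. By (5), $\|\psi_j-\phi_j\|_\infty\le C/J$. Complete them with an orthonormal basis $\psi_{J+1},\dots,\psi_n$ of $\Pi_D^\perp\subset\mathbb R^n$. Put $b_j=a_{\min(j,J)}$ and

$$w=\psi_1+\sum_{j\le J}\zeta_j\psi_j+\sum_{j>J}\zeta_j'\psi_j,$$

where the $\zeta_j'$ are auxiliary independent uniform variables on $[-a_J,a_J]$. Coordinatewise,

$$|w-1|\le1/4+O(1/J)+n^{3/2}a_J\le1/2.$$

Moreover,

$$\langle w,r\rangle=\int rf\,d\mu_0\qquad(r\in\Pi_D). \tag{18}$$

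Take a grid of mesh $\delta^4$ in $[1,B]$. For a grid point $\beta'$, let $\mathcal C_{\beta'}\subset\mathbb R^n$ consist of the node values of all mixtures $Z_P$ formed with $\beta'$. These sets lie in $[1/L,L]^n$ for a fixed $L$.

*The event $\mathcal E_N$ implies flatness.* Suppose $\mathcal E_N$ occurs at $\beta$, with maximizer $P$. Let $\beta'$ be the nearest grid point. Let $z_0,z_1,\dots,z_N\in\mathcal C_{\beta'}$ come from $P$ and from the point masses at the $q_i$. If $z\in\mathcal C_{\beta'}$ comes from $P'$, then (18) and $e^{-cD}\le\delta^4$ give

$$\langle w/z_0,z-z_0\rangle=\int\big(Z_{P'}/Z_P-1\big)f\,d\mu_0+O(\delta^4),$$

where the mixtures on the right are formed with $\beta$. By (6) the integral is nonpositive, and it vanishes when $P'$ is the point mass at $q_i$. This proves conditions 1 and 2.

All singular values of $(e_{q_i}(x_j))$ are at most $CN$. By the determinant bound, the $(k+1)$st largest is at least $e^{-2N^{1+\alpha}}/(CN)$. So for unit vectors $c$ in a subspace of dimension $k+1$,

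$$\Big\|\sum_ic_ie_{q_i}\Big\|_\infty\ge e^{-2N^{1+\alpha}}/(CN^{3/2}).$$

Replacing this function by a polynomial in $\Pi_D$, or replacing $\beta$ by $\beta'$, costs $O(\sqrt N\delta^4)$. By (5) and the choice of nodes, passing from the uniform norm to $\|\cdot\|$ on $\Pi_D$ loses at most a factor $CD^d$. Condition 3 follows. Thus $w$ is flat for $\mathcal C_{\beta'}$, whatever the auxiliary variables.

*The probability of flatness.* Since $J^{1/(2d)}\le C\sqrt D=o(N)$, we have $a_J\ge e^{-N}$. Also $\tau=\exp(-(1-o(1))N^{1+2\alpha})$. So Lemma B.1 applies.

For $j\le J$, the vector $\psi_j$ is orthogonal to all polynomials of degree below $\deg\phi_j$, so $\omega_j\le Ce^{-cj^{1/d}}$. For $j>J$ we have $\omega_j\le Ce^{-cD}$. Hence

$$\sum_j\frac{\omega_j}{b_j}\le C,\qquad \theta\equiv\sum_{j>k/2}\frac{\omega_j}{b_j}\le Ce^{-ck^{1/d}}.$$

Every set of $k$ indices has at least $k/2$ elements larger than $k/2$. Therefore

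$$\sum_{|I|=k}\prod_{j\in I}\frac{\omega_j}{b_j}\le\prod_{j\le k/2}\Big(1+\frac{\omega_j}{b_j}\Big)\sum_{l\ge k/2}\theta^l\le C\theta^{k/2}.$$

Each grid point thus contributes probability at most $\exp(-cN^{1+1/d})$. The number of grid points is $\exp(O(N^{1+2\alpha}))$, and $2\alpha<1/d$. A union bound proves the first assertion.

For the Gaussian family, index decoders by their input laws $\nu$. With $\varrho$ the standard normal density,

$$\ell_q(x)=\mathbb E\log\int\varrho\big(A(x-x')+\xi\big)\,\nu(dx').$$

On $\|A\|\le B$ this is Lipschitz in $A$, uniformly in $\nu$ and $x\in\mathcal X$. All the bounds above are also uniform in $A$. Use a grid of mesh $\delta^4$ for the pair $(\beta,A)$, which still has $\exp(O(N^{1+2\alpha}))$ points. □

## Appendix D. Degenerate clusters are exceptional

We prove Lemma 4.5 by counting parameters and equations. Write $n_l=\dim\Pi_l$. By the proof of Theorem 3.2, we may assume that $S$ is finite for every $\beta$. Suppose that for some $\beta$ we have $S=\{q_1,\dots,q_k\}$ and a nonzero $v\in V_{q_1}$. Then $v$ is a polynomial of some degree $l\in[1,D]$.

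*Parameters.* Let $\lambda_i$ be integration against $\nu_{q_i}$, restricted to $\Pi_D$. It satisfies $\lambda_i(1)=1$, and it determines $q_i$ and $\ell_{q_i}$ smoothly. Write $m=f\mu_0/Z$, with $Z=\sum_ic_ie_{q_i}$ and $c_i\ge0$. We have $\lambda_1(v)=0$, and we scale the coefficient vector $\mathbf v$ of $v$ to unit length. The data $(\beta,(c_i),(\lambda_i),v)$ lie in a manifold of dimension

$$1+kn_D+(n_l-2)=kn_D+n_l-1. \tag{19}$$

*Equations.* The parameters determine the following integrals of $f$. First,

$$\int r\,\frac{e_{q_i}}Z\,f\,d\mu_0=\lambda_i(r)\qquad(r\in\Pi_D,\ i\le k). \tag{20}$$

Next put $\kappa_\gamma=\int x^\gamma v\,d\nu_{q_1}$ and $\hat v(y)=\mathbb E_{q_1}[v|Y=y]=\sum_\gamma\kappa_\gamma b_\gamma(y)/q_1(y)$. The equation $v=\beta K\hat v$ reads $\mathbf v=\beta\mathsf G\kappa$, where $\mathsf G=(\int b_\gamma b_{\gamma'}/q_1\,dy)$ is positive definite. Hence

$$\int x^\gamma v\,\frac{e_{q_1}}Z\,f\,d\mu_0=\beta^{-1}(\mathsf G^{-1}\mathbf v)_\gamma\qquad(|\gamma|\le D), \tag{21}$$

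and $\hat v$ is a function of the parameters.

Finally, apply (7) to $\nu'=(1+tv)\nu_{q_1}$, whose output is $(1+t\hat v)q_1$. The quadratic terms in $t$ agree, because $\mathbb E_{q_1}v^2=\beta\,\mathbb E_{q_1}\hat v^2$. The inequality holds for both signs of $t$, so the cubic terms agree too:

$$\int v^3\,\frac{e_{q_1}}Z\,f\,d\mu_0=\beta\int\hat v^3q_1\,dy. \tag{22}$$

*The count.* Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials. Also $\Pi_D\cap v\Pi_D=v\Pi_{D-l}$. The test functions in (20) and (21) therefore span a space of dimension

$$kn_D+n_D-n_{D-l}\ge kn_D+n_l-1.$$

The inequality holds because the number of monomials of a given degree is nondecreasing in the degree. There are two cases.

- If $2l>D$, then $\deg v^3>D+l$, and (22) adds an independent test function.
- If $2l\le D$, then $v^2\in\Pi_D$. Equations (20) and (21) give $\beta=\mathbf v^T\mathsf G^{-1}\mathbf v/\lambda_1(v^2)$, which removes one parameter from (19).

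In both cases the number $n'$ of independent test functions exceeds the number of parameters.

The $\phi_j$ are complete in $L^2(\mu_0)$. So some $n'$ of them have an invertible matrix of integrals against these test functions, and this matrix stays invertible for nearby parameters. Condition on all the other $\zeta_j$. The equations then confine the selected $n'$ coordinates to a smooth image of a manifold of dimension less than $n'$, which has Lebesgue measure zero. Countably many such neighborhoods cover all the parameter values that can occur, for all $k$ and $l$. □
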